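\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp Sparsity Bounds and a Linear-Time Algorithm\\ for Assigning Stationary Distributions}
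\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an irreducible $n\times n$ stochastic matrix $G$ and a positive distribution $\hmu$, we look for a perturbation $\Delta$ of least component-wise $\ell_1$ norm such that $G+\Delta$ is stochastic and leaves $\hmu$ invariant. Gillis and Van Dooren solved this problem by linear optimization, and proved that some optimal $\Delta$ has at most $\nnz(G)+2n$ non-zero entries.
We first show that, when every entry may be modified, the problem has a closed-form solution. In $O(\nnz(G))$ operations we compute an optimal $\Delta$ that keeps $G+\Delta$ irreducible and has at most $\min\big(\nnz(G)-1,\binom n2\big)+n-1$ non-zero entries. This bound is attained for all $n$ and $\nnz(G)$, and for almost every target our solution is a sparsest irreducible optimal one.
Under an arbitrary support constraint we obtain the bound $\min(\nnz(G)+2n-4,\,n^2-1)$, which is also sharp, and a refinement that drops to $2n-1$ for targets near the stationary distribution of $G$.
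Finally, we compute in linear time a feasible support within a factor two of the smallest one, and we disprove the conjecture that feasible supports generically have at least $2n$ elements.
\end{abstract}

\section{Introduction} \label{sec:intro}

A Markov chain on the nodes $[n]=\{1,\dots,n\}$, $n\ge2$, is described by a stochastic matrix $G$, that is, $G\ge0$ and $G\one=\one$. We call $(i,j)$ a \emph{link} of $G$ if $G_{i,j}>0$. When every node can be reached from every other along links, $G$ is irreducible and has a unique stationary distribution $\mub$, which is positive. In models of web navigation or of road traffic, $\mub$ measures the popularity or the load of the nodes, and one may wish to change it by a small intervention on few links.

This leads to the target stationary distribution problem (TSDP) of Berkhout, Heidergott and Van Dooren~\cite{BHV}. We study the version of Gillis and Van Dooren~\cite{GV}, whose data are
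\begin{itemize}
\item an irreducible stochastic matrix $G\in\RR^{n\times n}$, with $\nnz(G)$ links,
\item a target $\hmu>0$ with $\hmu^\top\one=1$, and
\item a set $\Omega\subseteq[n]^2$ of entries that may be modified.
\end{itemize}
With $\|\Delta\|_1=\sum_{i,j}|\Delta_{i,j}|$ and
\[
\cD=\big\{\Delta\in\RR^{n\times n} \mid G+\Delta\ge0,\ \ \Delta\one=\zero,\ \ \hmu^\top(G+\Delta)=\hmu^\top\big\},
\]
the problem reads
\begin{equation}\label{eq:P}
\min_{\Delta\in\cD}\ \|\Delta\|_1\quad\text{such that}\quad\supp(\Delta)\subseteq\Omega .
\end{equation}
We call a solution $\Delta$ \emph{irreducible} if $\hat G=G+\Delta$ is irreducible. Problem~\eqref{eq:P} does not impose this property, but without it $\hmu$ is not the only stationary distribution of $\hat G$.

Several related problems have been studied. The approach of~\cite{BHV} rests on rank-one perturbations, and Bouaynaya, Shterenberg and Schonfeld~\cite{BSS} minimize the Frobenius norm. When $\hat G$ must be reversible, Billera and Diaconis~\cite{BD} identified the Metropolis--Hastings chain as a weighted $\ell_1$ projection, and the Frobenius norm is treated in~\cite{DGM} and, with a support constraint, in~\cite{CDGM}. Matching PageRank scores by adding a given number of edges is NP-complete~\cite{Gupta}.

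The closest work is~\cite{GV}. Its sparsity theorem~\cite[Theorem~3.1]{GV} states that, if~\eqref{eq:P} is feasible, then some optimal solution satisfies
\begin{equation}\label{eq:GV}
\nnz(\Delta)\le\min\big(|\Omega|,\ m+2n\big),\qquad\text{where } m=|\Omega\cap\supp(G)|\le\nnz(G).
\end{equation}
We know of no later improvement. Optimal solutions are computed in~\cite{GV} by column generation, at a reported cost of roughly $O(n^3)$ operations per linear program in the worst case, and about $O(\nnz(G)^2)$ in experiments. A closed-form feasible solution is also given, and is proved optimal for a special family of targets~\cite[Theorems~2.2 and~2.8]{GV}. The paper ends by asking for a sparse set $\Omega$ that makes~\eqref{eq:P} feasible for given $G$ and $\hmu$, and conjectures that such a set generically has at least $2n$ elements~\cite[Section~5]{GV}.

\paragraph{Contribution and outline of the paper}
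In section~\ref{sec:full}, we solve the case $\Omega=[n]^2$ in closed form, for every $G$ and $\hmu$. Algorithm~\ref{alg} uses $O(\nnz(G))$ operations and returns an irreducible optimal solution with
\begin{equation}\label{eq:main}
\nnz(\Delta)\ \le\ \min\left(\nnz(G)-1,\ \binom n2\right)+n-1
\end{equation}
(Theorems~\ref{th:opt} and~\ref{th:sparse}). Thus the term $2n$ in~\eqref{eq:GV} becomes $n-2$, and for dense matrices, where~\eqref{eq:GV} gives only $n^2$, about half of the entries are left untouched. No smaller function of $n$ and $\nnz(G)$ is a valid bound. For almost every target, no irreducible optimal solution is sparser than ours (Theorem~\ref{th:generic}).
In section~\ref{sec:omega}, we treat an arbitrary $\Omega$. There the worst case is exactly $\min(\nnz(G)+2n-4,\,n^2-1)$ when $\nnz(G)>n\ge3$, so only an additive constant can be gained in general. However, $m$ can be replaced in~\eqref{eq:GV} by a quantity that vanishes when $\hmu$ is close to $\mub$ (Theorems~\ref{th:omega} and~\ref{th:omegasharp}).
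In section~\ref{sec:support}, we answer the question on sparse feasible supports and disprove the conjecture.

\paragraph{Notation}
We write $\e_i$ for the $i$th unit vector, $\one_\cT$ for the indicator vector of $\cT\subseteq[n]$, and $x^+=\max(x,0)$, $x^-=\max(-x,0)$, applied entrywise to vectors and matrices. The set $\supp(M)$ contains the positions of the non-zero entries of $M$, and $\nnz(M)$ is its size. The \emph{graph} of a set of positions, or of a matrix with that support, is the bipartite graph with one vertex per row, one vertex per column, and one edge per position. The \emph{flow} of a link $(i,j)$ of $G$ is $\hat\mu_iG_{i,j}$. We put
\[
\z^\top=\hmu^\top(I-G),\qquad \cJ_\pm=\{j\mid\pm z_j>0\},\qquad n_\pm=|\cJ_\pm|,\qquad \theta=\one^\top\z^+=\one^\top\z^- ,
\]
so that the last condition in $\cD$ is $\hmu^\top\Delta=\z^\top$. We assume $\hmu\ne\mub$, since otherwise $\Delta=0$ is optimal. Hence $\theta>0$ and $n_\pm\ge1$. A non-zero entry of $\Delta\in\cD$ is a \emph{deletion} if $\Delta_{i,j}=-G_{i,j}$, and is \emph{free} otherwise. In particular, positive entries are free. Costs count arithmetic operations and comparisons.

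\section{TSDP with $\Omega=[n]^2$} \label{sec:full}

In this section all entries may be modified. We take flow away from the columns in $\cJ_-$, which receive too much, and hand it to the columns in $\cJ_+$. The second step can always be done with few entries and without disconnecting the chain (section~\ref{sec:completion}), and the first has an explicit optimum (section~\ref{sec:closed}). We then bound the sparsity in the worst case (section~\ref{sec:worst}) and for generic targets (section~\ref{sec:generic}).

\subsection{Sparse irreducible feasible solutions} \label{sec:completion}

Call $R$ a \emph{removal} if $0\le R\le G$ and $\hmu^\top R=(\z^-)^\top$. A \emph{completion} of $R$ is a matrix $A\ge0$ with $A\one=R\one$ and $\hmu^\top A=(\z^+)^\top$. Since $R$ is supported in the columns $\cJ_-$ and $A$ in the columns $\cJ_+$, the matrix $\Delta=A-R$ satisfies
\begin{equation}\label{eq:AR}
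\Delta\in\cD,\qquad\Delta^-=R,\qquad\|\Delta\|_1=2\|R\|_1 .
\end{equation}
One completion is $A=R\one(\z^+)^\top/\theta$. This is the rank-one correction that Altschuler, Weed and Rigollet~\cite{AWR} apply, after removing excess mass, to round approximate transport plans. It may be dense. The next lemma uses instead the classical north-west corner rule~\cite[Section~3.4]{PC}, followed by an exchange in the spirit of subtour patching~\cite{Karp79}.

\begin{lemma}\label{lem:completion}
Let $R$ be a removal with $r$ non-zero rows. In $O(\nnz(G))$ operations one can compute a completion $A$ whose graph is a forest and such that $\Delta=A-R$ is irreducible. Moreover,
\begin{equation}\label{eq:count}
\nnz(\Delta)\le\nnz(R)+r+n_+-1 .
\end{equation}
\end{lemma}
\begin{proof}
We construct $X_{i,j}=\hat\mu_iA_{i,j}\ge0$, which must have row sums $\hat\mu_i(R\one)_i$ and column sums $z_j^+$. Both families add up to $\theta$. Starting from $X=0$, take the first row and the first column whose sums are not yet reached, set their common entry to the smaller of the two missing amounts, and repeat. Each step finishes a row or a column, so there are at most $2n$ steps. The graph of $X$ is a forest, because the earliest edge of a cycle would have a finished endpoint that is used again.

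Let $\hat G=G-R+A$. As $\hat G$ is stochastic and $\hmu^\top\hat G=\hmu^\top$, every $\cS\subseteq[n]$ satisfies
\[
\sum_{i\in\cS,\,j\notin\cS}\hat\mu_i\hat G_{i,j}=\sum_{i\notin\cS,\,j\in\cS}\hat\mu_i\hat G_{i,j}.
\]
So if no link of $\hat G$ leaves $\cS$, none enters it. Taking for $\cS$ the nodes reachable from $j$ shows that every link $(i,j)$ of $\hat G$ lies on a directed cycle. Therefore the components $\cS_1,\dots,\cS_c$ of the chain $\hat G$, obtained by ignoring the directions of the links, are strongly connected. If $c=1$, then $\hat G$ is irreducible.

Suppose $c\ge2$. Since $G$ is irreducible, some link of $G$ leaves $\cS_\ell$, say from the node $i_\ell$. It is absent from $\hat G$, so row $i_\ell$ of $R$ is non-zero. Hence $X_{i_\ell,j_\ell}>0$ for some $j_\ell$, and $j_\ell\in\cS_\ell$ because $\hat G\ge A$. Let $\epsilon=\min_\ell X_{i_\ell,j_\ell}$ and $j_{c+1}=j_1$, and update
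\begin{equation}\label{eq:patch}
X_{i_\ell,j_\ell}\leftarrow X_{i_\ell,j_\ell}-\epsilon,\qquad X_{i_\ell,j_{\ell+1}}\leftarrow X_{i_\ell,j_{\ell+1}}+\epsilon,\qquad \ell=1,\dots,c .
\end{equation}
Row and column sums are unchanged, so we still have a completion. Each $\cS_\ell$ loses at most the link $(i_\ell,j_\ell)$, which lay on a directed cycle, so it stays connected when directions are ignored. The new links join $\cS_\ell$ to $\cS_{\ell+1}$. The new chain thus has one component, and is irreducible by the previous paragraph.

Before the update, all row and column indices of a tree of the forest belonged to a single $\cS_\ell$. The edges $(i_\ell,j_\ell)$ were therefore in $c$ different trees. The $c$ new edges join these trees and create exactly one cycle, formed by the $2c$ positions in~\eqref{eq:patch}. By the choice of $\epsilon$, an edge of this cycle disappears, and the graph is again a forest.

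This forest has $r+n_+$ non-isolated vertices, which gives~\eqref{eq:count}. The components and the nodes $i_\ell$ are found by scanning $\hat G$ and $G$, in $O(\nnz(G)+n)=O(\nnz(G))$ operations.
\end{proof}

\subsection{Closed-form optimal solutions} \label{sec:closed}

Number the nodes so that $\hat\mu_1\le\dots\le\hat\mu_n$. Removing one unit of flow from row $i$ costs $1/\hat\mu_i$, so in each column we start from the last row and move upwards:
\begin{equation}\label{eq:Rstar}
R^*_{i,j}=\min\Big(G_{i,j},\ \frac{b_{i,j}}{\hat\mu_i}\Big),\qquad\text{where}\quad b_{i,j}=\Big(z_j^--\sum_{k>i}\hat\mu_kG_{k,j}\Big)^+ .
\end{equation}
This is Dantzig's rule for the continuous knapsack problem~\cite{Dantzig}. A separation by columns appears in~\cite[Appendix~B]{GV} for the relaxation without the constraint $G+\Delta\ge0$. The point here is that the negative part of $\Delta$ still separates when this constraint is present.

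We have $\hat\mu_iR^*_{i,j}=b_{i,j}-b_{i-1,j}$, with $b_{n,j}=z_j^-$, and $b_{0,j}=0$ since $z_j^-\le(\hmu^\top G)_j$. Hence $R^*$ is a removal. For $j\in\cJ_-$, the \emph{pivot} of column $j$ is the smallest $p$ with $R^*_{p,j}>0$. It satisfies
\begin{equation}\label{eq:pivot}
R^*_{i,j}=0\ \text{ for } i<p,\qquad R^*_{i,j}=G_{i,j}\ \text{ for } i>p .
\end{equation}

\begin{algorithm}[ht]
\caption{Irreducible optimal solution of~\eqref{eq:P} for $\Omega=[n]^2$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An irreducible stochastic matrix $G$ and a target $\hmu>0$.
\STATE Compute $\z^\top=\hmu^\top(I-G)$ and the removal $R^*$ of~\eqref{eq:Rstar}.
\STATE Compute a completion $A$ of $R^*$ by the north-west corner rule.
\STATE If $G-R^*+A$ is reducible, apply the exchange~\eqref{eq:patch} once.
\STATE Return $\Delta^*=A-R^*$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:opt}
For $\Omega=[n]^2$, the optimal value of~\eqref{eq:P} is $2\|R^*\|_1$. It is attained by $A-R^*$ for every completion $A$ of $R^*$, and in particular by $R^*\big(\one(\z^+)^\top/\theta-I\big)$. Algorithm~\ref{alg} returns an irreducible optimal solution in $O(\nnz(G))$ operations. If the entries of $\hmu$ are distinct, every optimal solution satisfies $\Delta^-=R^*$.
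\end{theorem}
\begin{proof}
Let $\Delta\in\cD$ and $B=\Delta^-$. The three conditions defining $\cD$ give, in order,
\begin{equation}\label{eq:B}
0\le B\le G,\qquad\|\Delta\|_1=2\|B\|_1,\qquad\hmu^\top B\ge(\z^-)^\top .
\end{equation}
For $j\in\cJ_-$ with pivot $p$, we have
\begin{equation}\label{eq:gap}
\sum_i(B_{i,j}-R^*_{i,j})=\frac{(\hmu^\top B)_j-z_j^-}{\hat\mu_p}+\sum_{i\ne p}\Big(1-\frac{\hat\mu_i}{\hat\mu_p}\Big)(B_{i,j}-R^*_{i,j}).
\end{equation}
By~\eqref{eq:pivot} and~\eqref{eq:B}, every term on the right is nonnegative. The other columns of $R^*$ are zero. Hence $\|\Delta\|_1\ge2\|R^*\|_1$, and by~\eqref{eq:AR} every completion gives equality. If $\Delta$ is optimal, then $B$ vanishes outside the columns $\cJ_-$, and all terms on the right of~\eqref{eq:gap} vanish. For distinct $\hat\mu_i$ this forces $B_{i,j}=R^*_{i,j}$ for $i\neq p$, and then for $i=p$.

It remains to compute $R^*$ without sorting $\hmu$. We use the standard halving method~\cite{BZ}. In a column $j\in\cJ_-$, split the links at the median of the values $\hat\mu_i$, with ties broken by index, which takes linear time~\cite{Blum}. If the upper half carries at least the flow that remains to be removed, continue in that half. Otherwise remove the upper half entirely and continue in the lower half. The total work is linear in the number of links of the column. Lemma~\ref{lem:completion} covers the other steps.
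\end{proof}

Note that $\mub$ is never computed. If $\hmu=(\mub+\lambda\e_n)/(1+\lambda)$ with $\lambda>0$ and $\hat\mu_n$ largest, then $z_j^-\le\hat\mu_nG_{n,j}$ for all $j$. So $R^*$ is confined to row $n$, and we recover the component-wise part of~\cite[Theorem~2.8]{GV}. The next example shows that an optimal solution need not be irreducible.

\begin{example}
Let $\hmu^\top=[1,2,3,4,5]/15$ and let $G$ be as below. Then $\z^\top=[-3,-3,0,3,3]/15$ and
\[
G=\begin{bmatrix}0&0&0&1&0\\0&0&0&0&1\\0&1&0&0&0\\1/2&1/2&0&0&0\\2/5&0&3/5&0&0\end{bmatrix},\qquad
R^*=\begin{bmatrix}0&0&0&0&0\\0&0&0&0&0\\0&1/3&0&0&0\\1/4&1/2&0&0&0\\2/5&0&0&0&0\end{bmatrix}.
\]
The optimal value is $89/30$. It is reached by both matrices
\[
G+\Delta^*=\begin{bmatrix}0&0&0&1&0\\0&0&0&0&1\\0&2/3&0&1/3&0\\1/4&0&0&1/2&1/4\\0&0&3/5&0&2/5\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&0&0&1&0\\0&0&0&0&1\\0&2/3&0&0&1/3\\1/4&0&0&3/4&0\\0&0&3/5&0&2/5\end{bmatrix}.
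\]
The first is irreducible, while the second splits into the classes $\{1,4\}$ and $\{2,3,5\}$.
\end{example}

\subsection{How sparse is $\Delta^*$?} \label{sec:worst}

The following lemma limits the number of entries that decrease, however dense $G$ is.

\begin{lemma}\label{lem:stair}
Row $i$ of $R^*$ has at most $i-1$ non-zero entries.
\end{lemma}
\begin{proof}
Suppose that $\cT=\{j\mid R^*_{i,j}>0\}$ is not empty. For $j\in\cT$ we have $z_j^-=\sum_k\hat\mu_kG_{k,j}-\hat\mu_j$ and $b_{i,j}>0$, that is, $\hat\mu_j<\sum_{k\le i}\hat\mu_kG_{k,j}$. Summing over $\cT$ and using $G\one=\one$ gives
\[
\sum_{j\in\cT}\hat\mu_j<\sum_{k\le i}\hat\mu_k .
\]
The right-hand side is the sum of the $i$ smallest entries of $\hmu$, so $|\cT|<i$.
\end{proof}

\begin{theorem}\label{th:sparse}
The irreducible optimal solution $\Delta^*$ returned by Algorithm~\ref{alg} satisfies~\eqref{eq:main}. Conversely, for all $n\ge2$ and $n\le N\le n^2$, there are an irreducible stochastic matrix $G$ with $\nnz(G)=N$ and a non-empty open set of targets for which every $\Delta\in\cD$, optimal or not, has at least $\min\big(N-1,\binom n2\big)+n-1$ non-zero entries.
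\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stair} the first row of $R^*$ is zero, so~\eqref{eq:count} gives
\[
\nnz(\Delta^*)\le\big(\nnz(R^*)+n_+-1\big)+n-1 .
\]
Every column of $G$ contains a link and $R^*$ vanishes in the columns $\cJ_+$. Hence $\nnz(R^*)\le\nnz(G)-n_+$. Applying Lemma~\ref{lem:stair} to the first $n-1$ rows, and the bound $n-n_+$ to the last row, we also get
\[
\nnz(R^*)\le\binom{n-1}2+n-n_+=\binom n2+1-n_+ .
\]
These two estimates prove~\eqref{eq:main}.

For the converse, start from the cycle formed by the links $(1,n)$ and $(i,i-1)$, $2\le i\le n$. Add $N-n$ links, using the positions strictly below the diagonal first. Then $\min\big(N-1,\binom n2\big)$ links lie strictly below the diagonal. Give equal probabilities to the links in each row, and take any target with $\hat\mu_{i+1}>n\hat\mu_i$ for all $i<n$. For every link $(i,j)$ with $i>j$ and every $\Delta\in\cD$,
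\[
\hat\mu_i\hat G_{i,j}\le\hat\mu_j<\hat\mu_i/n\le\hat\mu_iG_{i,j},
\]
so $\Delta_{i,j}<0$. Each of the rows $2,\dots,n$ contains such an entry, and therefore also a positive one.
\end{proof}

\subsection{Generic targets} \label{sec:generic}

We now show that $\Delta^*$ is also best possible on almost every individual instance. Consider the finitely many vectors $\h\in\RR^n$ such that each $h_i$ is the sum of some, possibly none, of the entries in row $i$ of $G$. We call $\hmu$ \emph{generic} if, for all such $\h$ and all $\cT\subseteq[n]$,
\begin{equation}\label{eq:generic}
\hmu^\top\h=\hmu^\top\one_\cT\quad\Longrightarrow\quad\h=\one_\cT .
\end{equation}
For any fixed $G$, this excludes finitely many hyperplanes through the origin, hence a set of targets of measure zero. Taking $\h=\e_k$ and $\cT=\{i\}$ shows that a generic target has distinct entries.

\begin{theorem}\label{th:generic}
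Let $\hmu$ be generic and $\Omega=[n]^2$. Let $r$ be the number of non-zero rows of $R^*$, and $d$ the number of links with $R^*_{i,j}=G_{i,j}$. Then $\nnz(\Delta^*)=d+r+n-1$, and no irreducible optimal solution has fewer non-zero entries.
\end{theorem}
\begin{proof}
By~\eqref{eq:pivot} we have $\nnz(R^*)\le d+n_-$, so~\eqref{eq:count} gives $\nnz(\Delta^*)\le d+r+n-1$.

Let $\Delta$ be any irreducible optimal solution. By Theorem~\ref{th:opt}, $\Delta^-=R^*$, so $\Delta$ has $d$ deletions and $r$ non-zero rows. In the graph of its free entries, take the component of column~1, with rows $\cI$ and columns $\cT$, and put $\h=\hat G\one_\cT$. An entry that is not free has $\hat G_{i,j}\in\{0,G_{i,j}\}$. If $i\notin\cI$, this applies to all $j\in\cT$, so $h_i$ is a sum of entries of row $i$ of $G$. If $i\in\cI$, it applies to all $j\notin\cT$, so $1-h_i$ is such a sum, and $h_i$ is the complementary sum.

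Since $\hmu^\top\h=\hmu^\top\one_\cT$, property~\eqref{eq:generic} yields $\hat G\one_\cT=\one_\cT$. No link of $\hat G$ leaves $\cT$, and irreducibility gives $\cT=[n]$. Every non-zero row has a positive, hence free, entry, so it belongs to $\cI$. The component thus has $n+r$ vertices and at least $n+r-1$ edges. Adding the deletions gives $\nnz(\Delta)\ge d+r+n-1$.
\end{proof}

Without genericity, finding a sparsest irreducible optimal solution is NP-hard; see Theorem~\ref{th:hard}.

\section{TSDP with an arbitrary support constraint} \label{sec:omega}

We now return to a general $\Omega$. Flow may then have to pass through intermediate columns, so a column of an optimal $\Delta$ can contain entries of both signs. The proof of~\eqref{eq:GV} counts the active constraints at a vertex. We combine this count with the dual variables.

\subsection{Sparsity of optimal solutions}

The next lemma adapts two standard facts on network flows~\cite{AMO}.

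\begin{lemma}\label{lem:dual}
If~\eqref{eq:P} is feasible, it has an optimal solution whose free entries form a forest. Moreover, for every optimal $\Delta$ there is $\mathbf y\in\RR^n$ such that, whenever $\Delta_{i,k}>0$,
\begin{itemize}
\item[(a)] $\Delta_{i,j}>0$ implies $y_j=y_k$, and
\item[(b)] $\Delta_{i,j}<0$ implies $y_k-y_j\ge2/\hat\mu_i$, with equality if $\Delta_{i,j}$ is free.
\end{itemize}
\end{lemma}
\begin{proof}
Take an optimal solution with the fewest free entries, and suppose that they contain a cycle. Add alternately $\epsilon/\hat\mu_i$ and $-\epsilon/\hat\mu_i$ to the entries $(i,j)$ along it. This preserves $\Delta\one$ and $\hmu^\top\Delta$. On the open interval around $\epsilon=0$ where these entries stay free, the matrix is feasible and the objective is affine, hence constant. Some entry decreases with $\epsilon$, so the interval has a finite right endpoint. There we obtain an optimal solution with fewer free entries, a contradiction.

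Let $\Delta$ be optimal. By linear programming duality, there are multipliers $\mathbf u$ and $\mathbf y$ for the constraints $\Delta\one=\zero$ and $\hmu^\top\Delta=\z^\top$ such that, for each $(i,j)\in\Omega$, the entry $\Delta_{i,j}$ minimizes $|x|-(u_i+\hat\mu_iy_j)x$ over $x\ge-G_{i,j}$. Thus $u_i+\hat\mu_iy_j$ equals $1$ at a positive entry, equals $-1$ at a free negative entry, and is at most $-1$ at a deletion. Subtracting two such relations in the same row gives (a) and (b).
\end{proof}

Let $q$ be the largest number of links in $\Omega$ that can be selected so that, in each column, the selected flows add up to at most $\theta$. Clearly $q\le m$. Since $2\theta=\|(I-G)^\top(\hmu-\mub)\|_1\le2\|\hmu-\mub\|_1$, we have $q=0$ for all targets close enough to $\mub$.

\begin{theorem}\label{th:omega}
If~\eqref{eq:P} is feasible, it has an optimal solution with at most $2n-3$ positive entries, at most $q$ deletions, and
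\[
\nnz(\Delta)\ \le\ \min\big(|\Omega|,\ \ q+2n-1,\ \ m+2n-3,\ \ \nnz(G)+2n-4,\ \ n^2-1\big).
\]
\end{theorem}
\begin{proof}
Take an optimal $\Delta$ whose free entries form a forest, and $\mathbf y$ as in Lemma~\ref{lem:dual}. Let $y_s$ be a smallest and $y_t$ a largest entry of $\mathbf y$. A non-zero row of $\Delta$ has entries of both signs. So by (b), column $s$ has no positive entry and column $t$ has no negative entry.

\emph{Step 1: an excluded pattern.} We claim that the following cannot both hold: all $n$ entries of column $s$ are negative, and all $n$ rows lie in one component of the graph of $\Delta^+$. Suppose they do. By (a), $\mathbf y$ takes a single value $\bar y$ on the columns of that component. Two free entries in column $s$ would close a cycle with a path of positive entries, so there is at most one. All other entries of column $s$ are deletions. As $(\hmu^\top\hat G)_s=\hat\mu_s>0$, there is exactly one free entry $(i,s)$, and
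\[
\hat\mu_s=\hat\mu_i\hat G_{i,s}<\hat\mu_iG_{i,s}\le\hat\mu_i .
\]
But (b), applied to the entries $(i,s)$ and $(s,s)$, gives $2/\hat\mu_i=\bar y-y_s\ge2/\hat\mu_s$, a contradiction.

\emph{Step 2: positive entries.} The graph of $\Delta^+$ is a forest on the $2n-1$ vertices other than column $s$. If it had $2n-2$ edges, it would be a tree spanning them. Then $\mathbf y$ would be constant outside $s$ by (a), so all negative entries would lie in column $s$ by (b), and every row would contain one. Step~1 excludes this, so $\nnz(\Delta^+)\le2n-3$.

Negative entries occur only at links in $\Omega$, and not in column $t$, which contains a link. Hence $\nnz(\Delta^-)\le\min(m,\nnz(G)-1)$, which gives the third and fourth bounds. If $\Delta$ had no zero entry, column $s$ would be entirely negative and column $t$ entirely positive. Step~1 excludes this too, which gives the fifth bound.

\emph{Step 3: deletions.} Fix a column $j$ and let $\cT=\{k\mid y_k>y_j\}$. We claim that $(\Delta\one_\cT)_i\ge\Delta^-_{i,j}$ for all $i$. This is clear for a zero row, so let $\Delta_{i,k}>0$. If $y_k\le y_j$, both sides vanish by (a) and (b). If $y_k>y_j$, all positive entries of the row lie in $\cT$, so $(\Delta\one_\cT)_i=\sum_{l\notin\cT}\Delta^-_{i,l}\ge\Delta^-_{i,j}$. Consequently
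\[
\sum_i\hat\mu_i\Delta^-_{i,j}\le\hmu^\top\Delta\one_\cT=\z^\top\one_\cT\le\theta .
\]
The links deleted in any column thus carry a flow of at most $\theta$, so there are at most $q$ deletions. The free entries form a forest on $2n$ vertices, which gives the second bound. The first is trivial.
\end{proof}

\subsection{Sharpness}

One might hope that~\eqref{eq:main} extends to every feasible $\Omega$. In fact, forbidding a single entry can force the worst case of Theorem~\ref{th:omega}.

\begin{theorem}\label{th:omegasharp}
Let $n\ge3$, $n<N\le n^2$ and $\Omega=[n]^2\setminus\{(n,n)\}$. There are an irreducible stochastic matrix $G$ with $\nnz(G)=N$ and a target for which~\eqref{eq:P} has a unique feasible solution, and this solution has $\min(N+2n-4,\,n^2-1)$ non-zero entries.
\end{theorem}
\begin{proof}
Start from the cycle $1\to2\to\dots\to n\to1$ and the link $(n-1,1)$. Add $N-n-1$ links, using the positions of the block $[n-1]^2$ first. This block then contains $\min(N-2,(n-1)^2)$ links, with at least one in each of its rows. Let $G$ be a stochastic matrix with these links and $G_{n,1}>\frac{n-2}{n-1}$. Put $\gamma=(1-G_{n,n})/(n-1)$. Then $G_{n,1}>(n-2)\gamma\ge\gamma$, and hence $G_{n,j}<\gamma$ for $1<j<n$.

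Let $\hmu$ be proportional to $[\gamma,\dots,\gamma,1]^\top$. As $\hat G_{n,n}=G_{n,n}$, stationarity in column $n$ reads $\sum_{i<n}\hat G_{i,n}=n-1$. Hence $\hat G_{i,n}=1$ for $i<n$, and $\hat G$ vanishes on the block. The other columns then give $\hat G_{n,j}=\gamma$ for $j<n$. This matrix is feasible. It differs from $G$ exactly at the links of the block and at the $2n-2$ off-diagonal positions of the last row and column.
\end{proof}

\begin{remark}[Controlling only some rows]
The linear-time algorithm does extend to some constraints. Let $G^\Omega$ be $G$ with the entries outside $\Omega$ set to zero. Suppose that $\Omega\supseteq\{i\}\times\cJ_+$ for every non-zero row $i$ of $G^\Omega$, as happens when $\Omega=\cI\times[n]$. Every feasible $\Delta$ has $\Delta^-\le G^\Omega$, so $\hmu^\top G^\Omega\ge(\z^-)^\top$ is necessary for feasibility. If this holds, formula~\eqref{eq:Rstar} with $G^\Omega$ in place of $G$, and the same $\z$, defines a removal whose completions are supported in $\Omega$. The proof of Theorem~\ref{th:opt} applies with $B\le G^\Omega$. We obtain an irreducible optimal solution, with at most $\nnz(G)+n-1$ non-zero entries by~\eqref{eq:count}.
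\end{remark}

\section{Smallest feasible supports} \label{sec:support}

We turn to the question and the conjecture in~\cite[Section~5]{GV}. The smallest size of a set $\Omega$ for which~\eqref{eq:P} is feasible is
\[
\sigma=\min_{\Delta\in\cD}\ \nnz(\Delta).
\]

\subsection{A factor-two approximation in linear time}

The first part of the next theorem provides a sparse feasible support for any $G$, dense or not. The second part measures how well the $\ell_1$ norm serves as a substitute for the number of non-zero entries.

\begin{theorem}\label{th:approx}
In $O(\nnz(G))$ operations one can compute an irreducible $\Delta\in\cD$ with
\[
\nnz(\Delta)\le\min(2\sigma-2,\ \sigma+n-1).
\]
Moreover, if the integer $\kappa\ge1$ bounds the ratio of any two non-zero entries in the same column of $G$, then the output of Algorithm~\ref{alg} satisfies $\nnz(\Delta^*)\le\min(2\kappa\sigma-2,\ \kappa\sigma+n-2)$.
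\end{theorem}
\begin{proof}
For $j\in\cJ_-$, let $k_j$ be the least number of links in column $j$ whose flows add up to at least $z_j^-$, and let $k=\sum_jk_j$. By~\eqref{eq:B}, every $\Delta\in\cD$ has at least $k_j$ negative entries in column $j$. It also has a positive entry in each column of $\cJ_+$. Hence $\sigma\ge k+n_+$.

In each column $j\in\cJ_-$, remove the flow $z_j^-$ from the links in order of decreasing flow. The halving method in the proof of Theorem~\ref{th:opt} does this in linear time. The resulting removal has $k$ non-zero entries, and so at most $\min(k,n)$ non-zero rows. Lemma~\ref{lem:completion} gives $\nnz(\Delta)\le k+n_++\min(k,n)-1$. The first claim follows since $k\le\sigma-1$.

For the second claim, fix $j\in\cJ_-$ with pivot $p$, and let $g$ be the smallest non-zero entry in column $j$ of $G$. Let $\cS$ be the set of links $(i,j)$ with $i>p$, whose total flow is less than $z_j^-$. Let $\cT$ be a set of $k_j$ links in column $j$ with total flow at least $z_j^-$. Each link in $\cS\setminus\cT$ has flow at least $\hat\mu_pg$, and each link in $\cT\setminus\cS$ has flow at most $\kappa\hat\mu_pg$. If $|\cS|\ge\kappa k_j$, then $|\cS\setminus\cT|\ge\kappa|\cT\setminus\cS|$, so $\cS$ carries at least as much flow as $\cT$, a contradiction. Column $j$ of $R^*$ therefore has $|\cS|+1\le\kappa k_j$ non-zero entries. By~\eqref{eq:count} and Lemma~\ref{lem:stair},
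\[
\nnz(\Delta^*)\le\kappa k+n_++\min(\kappa k,n-1)-1\le\kappa\sigma+\min(\kappa\sigma-1,n-1)-1 .\qedhere
\]
\end{proof}

\subsection{Are $2n$ entries needed?}

Let $\tau$ be the least number of rows of $G$ that together contain a link into every node of $\cJ_-$. Then $1\le\tau\le n_-\le n-1$.

\begin{theorem}\label{th:conj}
If $\hmu$ is generic, then $\sigma\ge n-1+\tau$. If
\begin{equation}\label{eq:near}
z_j^-\le\hat\mu_iG_{i,j}\quad\text{for every link }(i,j)\text{ of }G,
\end{equation}
then some irreducible $\Delta\in\cD$ has at most $n-1+\tau$ non-zero entries. In particular, for every irreducible $G$ and all generic targets in a neighborhood of $\mub$,
\[
n\ \le\ \sigma=n-1+\tau\ \le\ 2n-2 .
\]
\end{theorem}
\begin{proof}
Let $\hmu$ be generic and let $\Delta\in\cD$ have $r$ non-zero rows. Each column in $\cJ_-$ has a negative entry, necessarily at a link, so $r\ge\tau$. Let $\cT$ be the set of columns in the component of column~1 in the graph of $\Delta$. Each row of $\Delta$ is supported inside $\cT$ or outside $\cT$, so $\Delta\one_\cT=\zero$. Hence $\z^\top\one_\cT=0$, that is, $\hmu^\top G\one_\cT=\hmu^\top\one_\cT$. By~\eqref{eq:generic}, $G\one_\cT=\one_\cT$, and $\cT=[n]$ because $G$ is irreducible. The component therefore has $n+r$ vertices, and $\nnz(\Delta)\ge n-1+\tau$.

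Now assume~\eqref{eq:near}. Take $\tau$ rows as in the definition of $\tau$. For each $j\in\cJ_-$, choose one link $(i,j)$ in these rows and set $R_{i,j}=z_j^-/\hat\mu_i$. With all other entries zero, $R$ is a removal, and Lemma~\ref{lem:completion} gives $\nnz(\Delta)\le n_-+\tau+n_+-1\le n-1+\tau$. Finally, \eqref{eq:near} holds strictly at $\hmu=\mub$, and hence in a neighborhood of $\mub$.
\end{proof}

The conjectured bound $\sigma\ge2n$ thus fails on an open set of targets for every irreducible $G$. For a cyclic permutation matrix it fails for all targets, by Theorem~\ref{th:sparse}. The reason is that two entries per row are needed only in the rows that change. The correct generic lower bound is $n$. It is reached near $\mub$ when $G$ has a positive row, by a rank-one perturbation of a single row, of the kind studied in~\cite{BHV}.

The number $\tau$ is the value of a set cover problem, which suggests that exact minimization is hard in general.

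\begin{theorem}\label{th:hard}
For rational $G$ and $\hmu$, it is NP-hard to compute $\sigma$. It is also NP-hard to compute the least number of non-zero entries of an optimal solution of~\eqref{eq:P} with $\Omega=[n]^2$, whether or not irreducibility is required.
\end{theorem}
\begin{proof}
The reduction is given in Appendix~\ref{app}.
\end{proof}

\section{Concluding remarks}

Without a support constraint, the $\ell_1$ version of the TSDP splits into one continuous knapsack problem per column, followed by a transportation problem in which all plans have the same cost. The freedom in the second step lets us make the solution sparse and irreducible at the same time, in $O(\nnz(G))$ operations. This gives the exact worst-case sparsity~\eqref{eq:main}, and a sparsest irreducible optimal solution for generic targets. For arbitrary supports, Theorems~\ref{th:omega} and~\ref{th:omegasharp} give the sharp form of the bound of Gillis and Van Dooren in terms of $n$ and $\nnz(G)$.

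Our cost estimates are operation counts, and we have not run numerical comparisons. The closed form does not cover every $\Omega$, and in particular not $\Omega=\supp(G+I)$ in general, for which the linear program of~\cite{GV} remains available. We also leave open whether the factor two in Theorem~\ref{th:approx} can be lowered in polynomial time.

\appendix

\section{Proof of Theorem~\ref{th:hard}} \label{app}

Let $\cS_1,\dots,\cS_b$ be non-empty sets whose union has $a$ elements. It is NP-hard to compute the least number $\tau$ of these sets that cover the union~\cite{Karp72}. Build a chain with one node per set, one node per element, and a hub. The hub moves to each set with probability $1/b$, the set $\cS_k$ moves to each of its elements with probability $1/|\cS_k|$, and each element moves to the hub. This chain is irreducible.

Let $\epsilon=1/(2a)$. Give the weight $b$ to the hub, the weight $1$ to each set, and the weight $\sum_{k:\,x\in\cS_k}1/|\cS_k|-\epsilon>0$ to each element $x$. Let $\hmu$ be the vector of weights divided by their sum $w$. Then $w\z$ equals $a\epsilon$ at the hub, $0$ at the sets, and $-\epsilon$ at the elements.

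All links into elements start at sets, which have weight $1$. So by~\eqref{eq:B}, for every $\Delta\in\cD$, the column of $\Delta^-$ of each element has sum at least $\epsilon$. Hence $\|\Delta\|_1\ge2a\epsilon$. The rows with a negative entry in these $a$ columns form a cover, and each of them also has a positive entry. Hence $\nnz(\Delta)\ge a+\tau$.

Conversely, take a cover by $\tau$ sets. For each element, put the value $\epsilon$ on one link that enters it from the cover. Since $\epsilon\le1/|\cS_k|$ for all $k$, this is a removal. As $n_+=1$, Lemma~\ref{lem:completion} gives an irreducible $\Delta\in\cD$ with $\nnz(\Delta)\le a+\tau$. It has $\|\Delta\|_1=2a\epsilon$, so it is optimal. All the minima in the statement are therefore equal to $a+\tau$. \qed

\end{document}
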